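# Optimal infinite-horizon Fuk–Nagaev inequalities for strong subexponential increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janssen and Zwart bounded the tail of the supremum of a negative-drift random walk with truncated heavy-tailed increments, assuming a concave hazard function and two growth conditions. We find the best worst-case base for their bound, including its constant. Under concavity alone, the bound holds for every negative drift if and only if the increments are strong subexponential, which refutes their conjecture on nearly exponential tails. For strong subexponential increments without concavity, it holds with half the exponent, and one half is optimal. The same factor appears in a ruin problem with re-insurance.

## 1 Introduction and main results

Consider i.i.d. random variables $X_i$, $i\ge1$, with distribution function $F$, finite mean $\mu<0$, and no finite exponential moment of positive order. Put $\bar F=1-F$, and let $q=-\log\bar F$ be the hazard function. For $y>0$, set
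$$M(y)=\sup_{n\ge0}\sum_{i=1}^n\min\{X_i,y\}.$$
Janssen and Zwart [8, Theorem 1.2] proved the following infinite-horizon analogue of the Fuk–Nagaev inequality [7]. Suppose that $\mathbb E[X_1^2]<\infty$, that $q$ is concave, and that for some $\kappa\in(0,1)$,
$$(\log y)^{1+\kappa}\le q(y)\le y^{1-\kappa}\quad\text{for large }y.\tag{1.1}$$
Then, for each $\eta\in(0,1)$ and all large $y$,
$$\mathbb P(M(y)>x)\le\left(\frac{y\bar F(y)}{\eta|\mu|}\right)^{x/y},\qquad x>0.\tag{1.2}$$
They conjectured that (1.2) fails for $q(y)=y/(\log y)^\zeta$, $\zeta\in(0,1)$ [8, Section 3, Remark 2].

We ask how much (1.2) can be sharpened, and what remains of it when its assumptions are removed. Call a positive function $b$ an *admissible base* if
$$\mathbb P(M(y)>x)\le b(y)^{x/y}\quad\text{for all }x>0,$$
whenever $y$ is large enough. Concavity always means concavity on some half-line, which is all that the proof in [8] needs. The class $\mathcal S^*$ of strong subexponential distributions, due to Klüppelberg [9], is defined by
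$$\int_0^y\bar F(u)\bar F(y-u)\,du\sim2\bar F(y)\int_0^\infty\bar F(u)\,du,\qquad y\to\infty.$$

Our first theorem uses no concavity, growth condition or higher moment.

**Theorem 1.1.** *Let $b_*(y)=\sqrt{y\bar F(y)}\,\big/\,|\log(y\bar F(y))|$.*

*(i) If $F\in\mathcal S^*$, then $\varepsilon b_*(y)$ is admissible for every constant $\varepsilon>0$.*

*(ii) For every $\mu<0$ and every positive function $\varepsilon(y)\to0$, there is an $F\in\mathcal S^*$ with mean $\mu$, and with $y^{1/4}\le q(y)\le2\sqrt y$ for large $y$, for which $\varepsilon(y)b_*(y)$ is not admissible.*

Thus (1.2) holds throughout $\mathcal S^*$ with exponent $x/(2y)$. Taking $\varepsilon(y)=1/y$ in (ii) gives a distribution in $\mathcal S^*$ that meets every assumption of [8] except concavity, and for which no base $y^c\bar F(y)^\xi$ with $\xi>1/2$ is admissible.

Concavity restores the full exponent, and $\mathcal S^*$ is then the exact range of validity.

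**Theorem 1.2.** *If $q$ is concave, the following are equivalent.*

*(a) $F\in\mathcal S^*$.*

*(b) For every translate $X_1-d$ with negative mean and every $\eta\in(0,1)$, inequality (1.2), written for that translate, holds for all large $y$.*

*(c) Statement (b) holds for every $\eta>0$.*

*Moreover, for every $\mu<0$ and every positive function $\varepsilon(y)\to0$, there is an $F\in\mathcal S^*$ with mean $\mu$ and concave $q(y)\ge\sqrt y$ for which $\varepsilon(y)y\bar F(y)$ is not admissible.*

If $q(y)=y/(\log y)^\zeta$ for large $y$, with any $\zeta>0$, then $q$ is concave and $F\in\mathcal S^*$. The conjecture in [8] is therefore false.

Finally, we determine what growth conditions contribute. A *corridor* is a pair $(\phi,\psi)$ of concave functions on a half-line such that

- $\phi$ is continuously differentiable and strictly concave, and $e^{-\phi}$ is the tail of a distribution in $\mathcal S^*$;
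- $\psi\ge2\phi$ and $\psi(y)=o(y)$.

For large $y$, exactly one tangent to $\phi$ passes through $(y,\psi(y))$ and touches $\phi$ to the left of $y$. Let $D(y)$ be its value at $0$, and put
$$R(y)=D(y)-\log y.$$

**Theorem 1.3.** *Fix $\mu<0$ and a corridor $(\phi,\psi)$. Let $\mathcal C$ be the set of distributions with mean $\mu$ whose hazard function is concave and eventually lies between $\phi$ and $\psi$.*

*(i) If $R(y)\to\infty$, then $y\bar F(y)/(\eta|\mu|R(y))$ is admissible for every $F\in\mathcal C$ and $\eta\in(0,1)$. For some $F\in\mathcal C$, it is admissible for no $\eta>1$.*

*(ii) If $\liminf R(y)<-\log|\mu|$, there are $F\in\mathcal C$ and $\eta\in(0,1)$ such that (1.2) fails for arbitrarily large $y$.*

So a corridor guarantees (1.2) for all negative drifts if and only if $R(y)\to\infty$. For the corridor (1.1) we have $R(y)\sim(\kappa\log y)^{1+\kappa}$. Under the assumptions of [8], this gives, for $\eta\in(0,1)$ and large $y$,
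$$\mathbb P(M(y)>x)\le\left(\frac{y\bar F(y)}{\eta|\mu|(\kappa\log y)^{1+\kappa}}\right)^{x/y},\qquad x>0,\tag{1.3}$$
and no $\eta>1$ works for the whole class. For the corridor $(\sqrt y,\ y/(\log y)^\zeta)$, part (i) applies if $\zeta>1$, and part (ii) applies for every drift if $0<\zeta\le1$. The failure that Janssen and Zwart anticipated near the exponential distribution does occur, therefore, for tails that oscillate between the two boundaries.

Apart from [8], the closest earlier work known to us is that of Asmussen and Pihlsgård [3], who expanded the Lundberg exponent for truncated regularly varying tails and for the tail $e^{-\sqrt x}$. Kugler and Wachtel [10] bounded a similar exponent under moment assumptions. Asymptotics for finite sums of censored regularly varying variables are given in [4].

We take from [8] the reduction to the Lundberg exponent and the use of the convexity of $su-q(u)$. Our main additional step shows that, in $\mathcal S^*$, the best base is asymptotically determined by $\mu$ and the values of $\bar F$ on $[y/2,y]$. The use of a two-fold convolution to control intermediate jumps is in the spirit of [5]. Piecewise linear hazard functions, which appear in our concave examples, were used in [6] to construct subexponential distributions outside $\mathcal S^*$.

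The loss of one half is already present at bounded values of $x/y$. In the re-insurance model of [8], with capital $x$ and threshold $ax$, $0<a\le1$, we show that the worst-case exponent over $\mathcal S^*$ is exactly $(\lfloor1/a\rfloor+1)/2$.

Sections 2, 3 and 4 contain the proofs of the three theorems. Section 5 treats the re-insurance model, using a renewal estimate proved in the appendix.

## 2 Proof of Theorem 1.1

Write $m=|\mu|$ and $\mu^-=\mathbb E[\max\{-X_1,0\}]$, so that $\mu^-=m+\int_0^\infty\bar F$. Unspecified limits are taken as $y\to\infty$.

Let $\gamma=\gamma(y)$ be the positive root of $\mathbb E[e^{s\min\{X_1,y\}}]=1$. We have $y\gamma\le q(y)$, and $\gamma\to0$ because $X_1$ is heavy-tailed. The overshoot over any level $x>0$ is at most $y$, so optional stopping of the exponential martingale gives the classical bounds
$$e^{-\gamma(x+y)}\le\mathbb P(M(y)>x)\le e^{-\gamma x}.$$
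Hence $b$ is admissible if and only if
$$b(y)\ge\theta(y):=e^{-y\gamma(y)}\quad\text{for all large }y.\tag{2.1}$$

Put $g(u)=e^{\gamma(y)u}\bar F(u)$, suppressing the dependence on $y$. After integration by parts, the equation for $\gamma$ becomes
$$\int_0^yg(u)\,du=\int_{-\infty}^0e^{\gamma u}F(u)\,du\le\mu^-.\tag{2.2}$$
Since $\gamma\to0$, it follows that for every fixed $A\ge0$,
$$\int_A^yg(u)\,du\to m+\int_A^\infty\bar F(u)\,du.\tag{2.3}$$

For $y\ge2A$, define
$$C_A(y)=\frac1{\bar F(y)}\int_A^{y-A}\bar F(u)\bar F(y-u)\,du,\qquad\delta(A)=\sup_{y\ge2A}C_A(y).$$
Every $F\in\mathcal S^*$ is long-tailed, meaning that $\bar F(y+1)\sim\bar F(y)$ [9]. For long-tailed $F$, each of the two end pieces omitted from $C_A(y)$ tends to $\int_0^A\bar F$. Therefore
$$F\in\mathcal S^*\iff F\text{ is long-tailed and }\lim_{A\to\infty}\limsup_{y\to\infty}C_A(y)=0.\tag{2.4}$$
In particular, $\mathcal S^*$ is closed under translation. Since $C_A(y)$ decreases in $A$, the last condition in (2.4) is equivalent to $\delta(A)\to0$.

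**The upper bound.** Let $F\in\mathcal S^*$ and $y\ge2A$. Exponential factors pass through convolutions, so
$$\left(\int_A^{y/2}g\right)^2\le\int_{2A}^y\int_A^{v-A}g(u)g(v-u)\,du\,dv=\int_{2A}^yC_A(v)g(v)\,dv\le\delta(A)\mu^-.\tag{2.5}$$
Combining this with (2.3) and letting $A\to\infty$, we obtain
$$\int_{y/2}^yg(u)\,du\to m.\tag{2.6}$$

Write $\delta=\delta(y/4)$. For $y/2<u\le3y/4$, monotonicity gives
$$(2u-y)\bar F(u)^2\le\int_{y-u}^u\bar F(v)\bar F(y-v)\,dv\le\delta\bar F(y).$$
Using $\bar F(u)\le\bar F(3y/4)$ for larger $u$, we get
$$\bar F(u)\le\left(\frac{2\delta\bar F(y)}{2u-y}\right)^{1/2},\qquad y/2<u\le y.\tag{2.7}$$
The function $e^{\gamma u}$ increases and $(2u-y)^{-1/2}$ decreases. By Chebyshev's integral inequality,
$$\int_{y/2}^y\frac{e^{\gamma u}}{\sqrt{2u-y}}\,du\le\frac2y\cdot\frac{e^{\gamma y}}\gamma\cdot\sqrt y.$$
Together with (2.6) and (2.7), this yields
$$y\gamma\,\theta(y)\le\frac{\sqrt{8\delta\,y\bar F(y)}}{m+o(1)}=o\Big(\sqrt{y\bar F(y)}\Big).\tag{2.8}$$

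We have $y\bar F(y)\to0$, since the mean is finite. Also $y\gamma\to\infty$, since the integral in (2.6) is at most $e^{y\gamma}\int_{y/2}^\infty\bar F$. Thus (2.8) first gives $\theta(y)\le\sqrt{y\bar F(y)}$ for large $y$, that is, $y\gamma\ge\frac12|\log(y\bar F(y))|$. Inserting this in (2.8) gives $\theta(y)=o(b_*(y))$, which proves (i).

**A family of distributions in $\mathcal S^*$.** Given numbers $y_n\ge1$, put
$$T(u)=\sum_{n\ge1}4^{-n}\frac{y_n}{(y_n+u)^2},\qquad u\ge0.$$
This function is decreasing and long-tailed, and it is log-convex as a sum of log-convex functions. Furthermore, $-\log T(u)=O(\log u)$ and
$$T(0)\le\tfrac13,\qquad\int_0^\infty T=\tfrac13,\qquad T(u/2)\le4T(u),\qquad y_nT(y_n)\ge4^{-n-1}.$$
Let $p\ge0$ be continuous, nondecreasing and subadditive, with $p(u+1)-p(u)\to0$. Set
$$\bar F(u)=T(u)e^{-p(u)},\qquad u\ge0,\tag{2.9}$$
and place the remaining mass at the negative point that makes the mean equal to $\mu$. Then $F$ is long-tailed. For $u\le y/2$, subadditivity gives $\bar F(u)\bar F(y-u)\le4T(u)\bar F(y)$. Hence $\delta(A)\le8\int_A^\infty T$, and $F\in\mathcal S^*$.

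**The lower bound.** We choose $p$ so that it doubles just before each $y_n$. Take $y_1\ge64$, $y_{n+1}\ge y_n^2$ and $\varepsilon(y_n)\le e^{-n^2}$. Put
$$Q_n=y_n^{1/3},\qquad w_n=y_n^{2/3},\qquad z_n=y_n-w_n,\qquad E_n=[0,w_n]\cup[z_n,y_n].$$
With $|\cdot|$ denoting Lebesgue measure, define
$$p_n(u)=\frac{|E_n\cap[0,u]|}{Q_n},\qquad p(u)=\max\Big\{u^{1/4},\ \sup_np_n(u)\Big\}.$$

An interval of length $u$ that meets only one component of $E_n$ covers measure at most $\min\{u,w_n\}$ of $E_n$. If it meets both, it covers at most $\min\{u,y_n\}-(y_n-2w_n)$. Neither quantity exceeds $|E_n\cap[0,u]|$. So each $p_n$ is subadditive, and so is $p$, being a supremum of subadditive functions.

The function $p_n$ has slope at most $1/Q_n$ and is constant beyond $y_n$. Hence $p$ is continuous and $p(u+1)-p(u)\to0$, so (2.9) defines an $F\in\mathcal S^*$. Also $p_n(u)\le\min\{u/Q_n,2Q_n\}\le\sqrt{2u}$, which gives the stated bounds on $q$.

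On $[0,y_n]$ we have $p_j\le2Q_{n-1}\le Q_n$ for $j<n$, and $p_j\le y_n/Q_{n+1}\le Q_n$ for $j>n$. Consequently $p(z_n)=Q_n$ and $p(y_n)=2Q_n$, and
$$y_n\bar F(z_n)\ge y_nT(y_n)e^{-Q_n}\ge2^{-n-1}\sqrt{y_n\bar F(y_n)}.\tag{2.10}$$

Now take $y=y_n$ with $n$ large. Then $\gamma y_n\le q(y_n)\le3Q_n$, so $\gamma w_n\le3$. By (2.2) and $\gamma z_n\to\infty$,
$$\mu^-\ge\bar F(z_n)\frac{e^{\gamma z_n}-1}\gamma\ge\frac{y_n\bar F(z_n)}{6e^3Q_n\,\theta(y_n)}.$$
Since $|\log(y_n\bar F(y_n))|\ge Q_n$, it follows from (2.10) that $\theta(y_n)\ge c\,2^{-n}b_*(y_n)$ for some $c>0$. This eventually exceeds $\varepsilon(y_n)b_*(y_n)$, which proves (ii). ∎

**Remarks.**

1. There is also a non-asymptotic bound. For $F\in\mathcal S^*$, choose $A>0$ with $\delta(A)\mu^-\le m^2/16$, and then $s_0>0$ with
$$\int_0^A(e^{s_0u}-1)\bar F(u)\,du+\int_{-\infty}^0(1-e^{s_0u})F(u)\,du\le m/4.$$
If $y\ge2A$ and $\gamma\le s_0$, then (2.2) and (2.5) give $\int_{y/2}^yg\ge m/2$. Using (2.7) and $e^{\gamma u}\le e^{\gamma y}$, we find
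$$\mathbb P(M(y)>x)\le\max\left\{e^{-s_0x},\ \left(\frac{8\delta(y/4)\,y\bar F(y)}{\mu^2}\right)^{x/(2y)}\right\},\qquad x>0,\ y\ge2A.$$

2. For $F\in\mathcal S^*$, (2.6) shows that $\theta(y)$ is asymptotic to the root $b$ of $\int_{y/2}^yb^{-u/y}\bar F(u)\,du=m$. Indeed, multiplying $b$ by $\lambda$ changes this integral by a factor between $\lambda^{-1/2}$ and $\lambda^{-1}$.

## 3 Proof of Theorem 1.2

Put
$$G(y)=yg(y)=y\bar F(y)/\theta(y).$$
As in (2.1), inequality (1.2) holds at level $y$ if and only if $G(y)\ge\eta m$. We use the logarithmic mean
$$\Lambda(a,b)=\int_0^1a^{1-t}b^t\,dt=\frac{b-a}{\log b-\log a}\ge\sqrt{ab},\qquad\Lambda(a,a)=a,$$
which increases in both arguments.

Let $h$ be the right derivative of $q$. It is eventually positive and decreases to $0$, so $F$ is long-tailed. For $A$ in the range of concavity, set
$$J_A(y)=\int_A^ye^{h(y)u}\bar F(u)\,du,\qquad\Delta=\lim_{A\to\infty}\limsup_{y\to\infty}J_A(y).$$
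We need the criterion
$$F\in\mathcal S^*\iff\Delta=0.\tag{3.1}$$
It is due to Klüppelberg [9], following Pitman's criterion for subexponentiality [12]; see also [6, Proposition 1]. For completeness, concavity gives $\bar F(y-u)\ge e^{h(y)u}\bar F(y)$ for $0\le u\le y-A$, and $\bar F(y-u)\le e^{h(y/2)u}\bar F(y)$ for $0\le u\le y/2$. The integrand of $J_A(y)$ is nonincreasing. Therefore $\frac12J_A(y)\le C_A(y)\le2J_A(y/2)$ for $y\ge3A$, and (3.1) follows from (2.4).

Replacing $X_1$ by $X_1-d$ turns $J_A(y)$ into $e^{-h(y+d)d}J_{A+d}(y+d)$. Thus $\Delta$ is invariant under translation.

**(a) implies (c).** As $\mathcal S^*$ is closed under translation, it suffices to show that $G(y)\to\infty$. By (2.5) with $A=y/4$, there are points $v\in[y/4,y/2]$ with $yg(v)\to0$. Since $g$ is log-convex on $[v,y]$,
$$\int_{y/2}^yg\le(y-v)\Lambda(g(v),g(y))\le\Lambda(yg(v),G(y)).$$
If $G$ were bounded along a sequence, the right side would tend to $0$ along it. This contradicts (2.6).

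Clearly (c) implies (b).

**(b) implies (a).** We first show that, for a single distribution with concave $q$,
$$\liminf G(y)\ge m\quad\Longrightarrow\quad\Delta\le m.\tag{3.2}$$
Let $\sigma(y)=y\max\{h(y)-\gamma(y),0\}$. If $\sigma(y)>0$, concavity gives
$$g(u)\ge g(y)e^{\sigma(y)(1-u/y)}\ge g(y)\big(1+\sigma(y)(1-u/y)\big),\qquad A\le u\le y.$$
Suppose that $\sigma(y)\ge\sigma_0>0$ along a sequence. Integrating and using (2.3), we get
$$m+\int_A^\infty\bar F\ge m(1+\sigma_0/2),$$
which is false for large $A$. Hence $\sigma(y)\to0$. Since $J_A(y)\le e^{\sigma(y)}\int_A^yg$, (3.2) now follows from (2.3).

Under (b), we can apply (3.2) to translates whose mean is arbitrarily close to $0$. Thus $\Delta=0$, and $F\in\mathcal S^*$.

**The example.** We construct lines $L_n(u)=D_n+u/(4D_n)\ge\sqrt u$, starting from $D_1=1$. Given $D_1<\dots<D_n$, choose $y_n\ge n$ so large that
$$L_n(y_n)\le L_j(y_n)\quad(j<n),\qquad\varepsilon(y_n)\le8^{-n}e^{-D_n}.$$
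Then put $D_{n+1}=L_n(y_n)+1$.

The function $p=\inf_nL_n$ is positive, increasing and concave, hence subadditive. Its slope tends to $0$, and $p(y_n)=L_n(y_n)$. Therefore (2.9) defines an $F\in\mathcal S^*$ with concave $q(u)\ge\sqrt u$.

On $[0,y_n]$ we have $\bar F(u)\ge T(y_n)e^{-L_n(u)}$, with equality at $y_n$. By (2.2),
$$\mu^-\ge\Lambda\big(y_nT(y_n)e^{-D_n},G(y_n)\big)\ge\big(4^{-n-1}e^{-D_n}G(y_n)\big)^{1/2}.$$
So $\varepsilon(y_n)G(y_n)\to0$, and $\varepsilon(y)y\bar F(y)$ is not admissible. ∎

**Remarks.**

1. Since $h(y)\le h(u)$ for $u\le y$, (3.1) yields the familiar sufficient condition
$$\int^\infty e^{uh(u)-q(u)}\,du<\infty\tag{3.3}$$
for $F\in\mathcal S^*$. The function $q(u)=u/(\log u)^\zeta$ is concave for $\log u>\zeta+1$, and $q(u)-uh(u)=\zeta u/(\log u)^{\zeta+1}$. Thus (3.3) holds, and (1.2) is valid for every $\eta>0$ and all large $y$. This disproves the conjecture in [8].

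2. Our counterexamples work along sequences of truncation levels. For violations of (1.2) this is unavoidable: every heavy-tailed $X_1$ with negative mean and $\mathbb E|X_1|^\beta<\infty$ for some $\beta>1$ has $\limsup G(y)=\infty$.

   Indeed, suppose $G\le K$ on $[u_0,\infty)$, and fix $0<c<\beta-1$. Theorem 1.1 of [8] says that $y^{1-\beta}$ is admissible. After increasing $u_0$, the continuous function $\gamma(u)-c(\log u)/u$ is therefore positive on $[u_0,\infty)$, and it tends to $0$. So for arbitrarily large $y$ its minimum over $[u_0,y]$ is attained at $y$. For these $y$,
   $$g(u)\le Ku^{-1-c}y^{cu/y},\qquad u_0\le u\le y.$$
   Splitting at $y/\log y$ and $y/2$ gives $\int_A^yg\le Ke^cA^{-c}/c+o(1)$. For large $A$, this contradicts (2.3).

## 4 Proof of Theorem 1.3

Let $\ell_t(u)=\phi(t)+\phi'(t)(u-t)$. By strict concavity, $\ell_t(u)$ is strictly decreasing in $t$ for $t\le u$ and strictly increasing for $t\ge u$. Since $\phi\to\infty$ and $\phi'\downarrow0$, we have $\ell_t(0)\to\infty$ as $t\to\infty$.

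For fixed $t$ and large $y$, we have $\ell_t(y)>\psi(y)>\phi(y)$. Hence the equation $\ell_t(y)=\psi(y)$ has exactly two roots $t_-(y)<y<t_+(y)$, and $t_-(y)\to\infty$. With $s=s(y)=\phi'(t_-)$ and $D=D(y)$,
$$\phi(t_-)=D+st_-,\qquad\psi(y)=D+sy,\qquad D\to\infty.\tag{4.1}$$
Moreover $2\phi(y)\le\psi(y)\le(y/t_-)\phi(t_-)\le(y/t_-)\phi(y)$, so $t_-\le y/2$.

**The upper bound.** Suppose $R(y)\to\infty$ and $F\in\mathcal C$. We first show that $F\in\mathcal S^*$. For large $y$, define $t$ by $\phi'(t)=h(y)$, so that $t\to\infty$.

If $t<y$, then $h(y)u-q(u)$ is nonincreasing on $[t,y]$. On that interval it is therefore at most $\phi'(t)t-\phi(t)=-\ell_t(0)$. Taking $u=y$ gives $\ell_t(y)\le q(y)\le\psi(y)$, so $t\ge t_-(y)$ and $\ell_t(0)\ge D(y)$. Whether or not $t<y$, we obtain, for large $A$,
$$J_A(y)\le\int_A^te^{\phi'(t)u-\phi(u)}\,du+ye^{-D(y)}.$$
The last term is $e^{-R(y)}\to0$. Applying (3.1) to $e^{-\phi}$ and then to $\bar F$ shows that $F\in\mathcal S^*$.

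Fix $\eta\in(0,1)$, and write $R=R(y)$ and $K=\eta mR$. Suppose that $G(y)\le K$ along a sequence. Along it, (4.1) gives
$$\gamma y=q(y)-\log y+\log G(y)\le sy+R+\log K.$$
Consider the affine function $L(u)=-R+(u/y)(R+\log K)$. We have $\log(yg(y))\le L(y)$, and
$$\log(yg(t_-))\le\log y+\gamma t_--\phi(t_-)=-R+(\gamma-s)t_-\le L(t_-).$$
By convexity, $\log(yg)\le L$ on $[t_-,y]$, which contains $[y/2,y]$. Hence
$$\int_{y/2}^yg\le\frac1y\int_0^ye^{L(u)}\,du=\Lambda(e^{-R},\eta mR)\to\eta m<m.$$
This contradicts (2.6). So $G(y)>\eta mR(y)$ for large $y$, which is the first assertion of (i).

**The example.** Choose $y_n\to\infty$ along which $R$ tends to its lower limit. Take the sequence so sparse that $t_+(y_n)<t_-(y_{n+1})$, and take $D(y_1)>0$. Define
$$q=\ell_{t_-(y_n)}\ \text{ on }[t_-(y_n),y_n],\qquad q=\ell_{t_+(y_n)}\ \text{ on }[y_n,t_+(y_n)].\tag{4.2}$$
Between these pieces put $q=\phi$, and extend the first piece linearly to $0$. Place the remaining mass at a negative point so that the mean is $\mu$.

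The function $q$ is concave on $[0,\infty)$. On $[t_-(y_1),\infty)$ it lies above $\phi$. It also lies below $\psi$ there, because $\psi$ is concave and dominates each segment at its endpoints. Thus $F\in\mathcal C$.

For $y=y_n$, we have $q(u)\le D+su$ on $[0,y]$, with equality at $y$. Therefore
$$\int_A^yg\ge\int_A^ye^{-D+(\gamma-s)u}\,du\ge\Lambda(e^{-R(y)},G(y))-Ae^{\gamma A-D}.$$
Using (2.3) and then letting $A\to\infty$, we conclude that
$$\limsup_{n\to\infty}\Lambda\big(e^{-R(y_n)},G(y_n)\big)\le m.\tag{4.3}$$

If $R\to\infty$, then $\Lambda(e^{-R},\eta mR)\to\eta m$. For $\eta>1$, (4.3) thus forces $G(y_n)<\eta mR(y_n)$ for large $n$. This completes (i).

In case (ii), $e^{-R(y_n)}\ge m'$ for some $m'>m$ and all large $n$. Choose $\eta<1$ with $\eta m'>m$. Then $\Lambda(m',\eta m)\ge\sqrt{\eta m'm}>m$, so (4.3) forces $G(y_n)<\eta m$ for large $n$. ∎

**Remarks.**

1. If $\phi=o(\psi)$, then (4.1) gives $s\sim\psi(y)/y$. The function $\phi(u)=(\log u)^{1+\kappa}$ satisfies (3.3), and has $\ell_t(0)\sim(\log t)^{1+\kappa}$ and $\log(1/\phi'(t))\sim\log t$. Hence
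$$D(y)\sim\big(\log(y/\psi(y))\big)^{1+\kappa}.$$
Taking $\psi(y)=y^{1-\kappa}$ proves (1.3) and its optimality. For (1.2), the upper boundary in (1.1) can be raised to $y\exp\{-(\log y)^\xi\}$ if $1/(1+\kappa)<\xi<1$, but not if $0<\xi<1/(1+\kappa)$.

2. The function $\phi(u)=\sqrt u$ also satisfies (3.3), and has $D=1/(4s)$. With $\psi(y)=y/(\log y)^\zeta$, this gives $D(y)\sim\frac14(\log y)^\zeta$. So $R\to\infty$ for $\zeta>1$, and $R\to-\infty$ for $0<\zeta\le1$.

## 5 Application to ruin under re-insurance

We use the model of [8, Section 4]. The claims $B_i\ge0$ are i.i.d. with $\mathbb E[B_1]<1$, and one unit of premium is earned per claim. The initial capital is $x$, and claims of size $ax$ or more are passed to a re-insurer. Writing $I(\cdot)$ for an indicator, the ruin probability is
$$P_a(x)=\mathbb P\Big(\sup_{n\ge0}\sum_{i=1}^n[B_iI(B_i<ax)-1]>x\Big).$$
Let $k=\lfloor1/a\rfloor+1$. For regularly varying claims with tail index greater than $1$, and non-integer $1/a$, it is shown in [8] that $P_a(x)$ has order $(x\mathbb P(B_1>ax))^k$. Over $\mathcal S^*$, exactly half of this exponent survives.

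**Proposition 5.1.** *Fix $a\in(0,1]$.*

*(i) If the claim distribution is in $\mathcal S^*$, then $P_a(x)=o\big((x\mathbb P(B_1>ax))^{k/2}\big)$ as $x\to\infty$.*

*(ii) For every positive function $\varepsilon(x)\to0$, there is a claim distribution in $\mathcal S^*$, with all moments finite, such that $P_a(x)\ge\varepsilon(x)(x\mathbb P(B_1>ax))^{k/2}$ along a sequence $x\to\infty$.*

*(iii) For every $\zeta\in(0,1)$, there is a claim distribution with a concave hazard function, eventually between $\sqrt y$ and $y/(\log y)^\zeta$, such that along a sequence $x\to\infty$,*
$$P_a(x)\ge\mathbb P(B_1>ax)^{1/a}\exp\{x^{1-o(1)}\}.$$

Part (iii) shows that outside $\mathcal S^*$, no polynomial factor repairs (1.2), even at a fixed ratio $x/y$.

**Proof of (i).** Put $X_i=B_i-1$, $y=ax$ and $\Psi(v)=\mathbb P(M(y)>v)$. Then $F\in\mathcal S^*$, $\bar F(y)\le\mathbb P(B_1>y)$, and $P_a(x)\le\Psi(x)\le\Psi((k-1)y)$. It suffices to prove that
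$$\Psi((k-1)y)=o\big((y\bar F(y))^{k/2}\big),\qquad k=2,3,\dots\tag{5.1}$$

Let $H_y$ be the defective law of the first strict ascending ladder height of the truncated walk, and let $U_y=\sum_{j\ge0}H_y^{*j}$. The law of $M(y)$ is $(1-H_y(\mathbb R))U_y$; see [1, Chapter VIII]. Let $\nu$ be the restriction of $U_y$ to $[0,y]$, and note that $H_y\le\nu$. The appendix shows that
$$\pi(y):=(\nu\otimes\nu)\{(v,z):v+z>y\}=o(y\bar F(y)).\tag{5.2}$$

On $\{M(y)>y\}$, write $M(y)=v+z+r$. Here $v$ is the last ladder point in $[0,y]$, $z\le y$ is the next ladder height, and $r$ is an independent copy of $M(y)$. Since $v+z>y$, we get $\Psi(y)\le\pi(y)$.

The event $r>y$ contributes at most $\pi(y)^2$ to $\Psi(2y)$. If $r\le y$ and $v+z+r>2y$, then every two of $v,z,r$ have sum greater than $y$. Put $f(v,z)=I(v+z>y)$. Two applications of Cauchy–Schwarz, as in the Loomis–Whitney inequality [11], give
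$$\iiint f(v,z)f(z,r)f(v,r)\,\nu(dv)\nu(dz)\nu(dr)\le\|f\|_{L^2(\nu\otimes\nu)}^3=\pi(y)^{3/2}.$$
Hence $\Psi(2y)\le\pi(y)^2+\pi(y)^{3/2}$, and (5.1) holds for $k=2,3$.

At its first passage over $y$, the walk is at most at level $2y$. The strong Markov property gives $\Psi(v+2y)\le\Psi(y)\Psi(v)$ for $v\ge0$, and (5.1) follows by induction.

**Proof of (ii).** Use the lower-bound construction of Section 2, with $\varepsilon(y/a)$ in place of $\varepsilon(y)$. Give $B_1$ the tail $\bar F$ in (2.9), with the remaining mass at $0$. Then $\mathbb E[B_1]\le1/3$. Put $x_n=y_n/a$ and $N=\lfloor(1-1/(ak))y_n/2\rfloor$, noting that $ak>1$.

For large $n$, one claim in $(z_n,y_n)$ among the first $N$ takes the walk above $z_n-N>x_n/k$. We have $\bar F(y_n)=o(\bar F(z_n))$ and $N\bar F(z_n)\to0$, so this event has probability $(1+o(1))N\bar F(z_n)$. Restarting the walk after each such claim and using (2.10), we obtain
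$$P_a(x_n)\ge\big((1+o(1))N\bar F(z_n)\big)^k\ge c\,2^{-nk}\big(x_n\bar F(y_n)\big)^{k/2}$$
for some $c>0$. As $\varepsilon(x_n)\le e^{-n^2}$, this proves (ii).

**Proof of (iii).** Give $B_1$ the hazard function (4.2) for the corridor $(\sqrt y,\ y/(\log y)^\zeta)$, with the remaining mass at $0$. Since $q(u)\ge\max\{D(y_1),\sqrt u\}$, taking $y_1$ large ensures $\mathbb E[B_1]<1$.

Let $y=y_n$ and $x=y/a$. Then $D\sim\frac14(\log y)^\zeta$ and $s=1/(4D)$. Put $\omega=e^{-D}/4$, so that $\omega=y^{-o(1)}$ and $\omega=o(s)$. On $(0,y)$, the hazard rate of $B_1$ is at least $s$, and its density at $u$ is at least $se^{-D-su}$. With $Z=B_1I(B_1<y)-1$ and $n$ large,
$$\mathbb E[e^{(s-\omega)Z}]\ge e^{-s}\Big(1+se^{-D}\int_0^y(e^{-\omega u}-e^{-su})\,du\Big)\ge e^{-s}(1+3s)>1.$$
The Lundberg exponent $\tilde\gamma$ of $Z$ is therefore at most $s-\omega$.

Conditionally on the ruin time and the preceding path, the overshoot $O$ has the law of $B_1-u$ given $u<B_1<y$, for some $u\ge1$. Thus $O\le y$, and $O>v$ with conditional probability at most $e^{-sv}$. It follows that $\mathbb E[e^{\tilde\gamma O}\mid\text{ruin}]\le1+sy$. Optional stopping now gives
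$$P_a(x)\ge\frac{e^{-(s-\omega)x}}{1+sy}\ge\mathbb P(B_1>y)^{1/a}\,\frac{e^{\omega x}}{1+sy}.$$
This proves (iii). ∎

## A Bounding the ladder renewal measure

We prove (5.2) for $F\in\mathcal S^*$. The main step is the bound
$$V(u):=U_y([u,u+1))\le K\bar F(u),\qquad u\in\mathbb R,\ y>0.\tag{A.1}$$
This is a local Kesten-type estimate, as in [2]. We give the argument because $K$ must not depend on $y$. None of the constants below depends on $y$.

The mass of $H_y$ is at most $\rho=\mathbb P(\sup_n\sum_{i\le n}X_i>0)<1$, so $U_y(\mathbb R)\le1/(1-\rho)$. Long-tailedness gives $c_0=\sup_{u\in\mathbb R}\bar F(u-1)/\bar F(u)<\infty$. By duality [1, Chapter VIII], for Borel sets $E\subset(0,\infty)$,
$$H_y(E)=\int_{[0,\infty)}\mathbb P(\min\{X_1,y\}\in E+z)\,W_y(dz),$$
where $W_y$ is the renewal measure of the absolute values of the weak descending ladder heights.

Choose $e_0>0$ with $F(-e_0)>0$. Each of these heights is at least $e_0$ with probability at least $F(-e_0)$. Hence $W_y$ is bounded on unit intervals, uniformly in $y$. It follows that, for some constant $c_1$,
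$$H_y([u,u+1))\le c_1\bar F(u),\qquad u\ge0.$$
For an integer $A\ge2$ and $u\ge2A$, summation over unit intervals then gives
$$\int_{[A,u-A)}\bar F(u-v)\,H_y(dv)\le c_1c_0^2\,\delta(A-1)\bar F(u).$$

Let $K_t=\sup_{u\le t}V(u)/\bar F(u)$, which is finite. For $u>0$ we have $V(u)=\int V(u-v)H_y(dv)$. Splitting this integral at $A$ and $u-A$, we get, for $2A\le u\le t$,
$$V(u)\le\rho K_t\bar F(u-A)+c_1c_0^2\,\delta(A-1)K_t\bar F(u)+\frac{c_1(A+1)}{1-\rho}\bar F(u-A).$$
Fix $A$ with $\rho+c_1c_0^2\delta(A-1)<1$. Since $\bar F(u-A)\sim\bar F(u)$, there are constants $u_1$, $c_2$ and $\rho'<1$ such that $V(u)/\bar F(u)\le\rho'K_t+c_2$ for $u_1\le u\le t$. Therefore
$$K_t\le\max\left\{\frac1{(1-\rho)\bar F(u_1)},\ \frac{c_2}{1-\rho'}\right\},$$
which proves (A.1).

Finally, fix any integer $A\ge1$. By (A.1), the pairs with $\min\{v,z\}<A$ contribute $O(\bar F(y))$ to $\pi(y)$. Cover the remaining pairs by unit squares with integer corners. These squares lie in $\{v,z\ge A,\ y-2\le v+z\le2y+2\}$, so for large $y$ their contribution is at most
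$$K^2c_0^2\int_{y-2}^{2y+2}C_A(u)\bar F(u)\,du\le K^2c_0^2\,\delta(A)(y+4)\bar F(y-2).$$
Hence $\limsup\pi(y)/(y\bar F(y))\le K^2c_0^2\delta(A)$. Letting $A\to\infty$ proves (5.2). ∎
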